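# Interpreted Learning by Addition

Claude

*Autonomous unpublished manuscript*

*A short proof that information sources can interact synergistically*

Case, Heinz and Kobele (2014) showed that a class of grammars can be learnable from two information sources together while being learnable from neither alone. Here we obtain this result from the equation $x+y=r$ over the positive rationals: one solution determines $r$, but no learner can identify $r$ from either summand by itself. The inequality $xy<r$ gives their companion result, that combining two sources can destroy learnability. The proofs are self-contained.

**Keywords** Inductive inference, Identification in the limit, Multiple information sources

## Introduction

In the paradigm of Gold (1967), a learner sees the strings of a language and must settle on a grammar for them. Linguists have objected that a grammar can generate the right strings with the wrong structures (Berwick et al. 2011). Case et al. (2014) responded with *interpreted learning*, in which hidden structures are observed through several maps, such as those giving sound and meaning. Their main result (their Theorem 6) is that two sources can be jointly sufficient for learning when neither is sufficient alone. Its companion (their Theorem 5) is that two sufficient sources can be jointly insufficient.

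We know of no proofs of these theorems other than the original ones. The proof of Theorem 6 assembles a class from three kinds of pairs of languages, gives a learner with three corresponding cases, and invokes Gold's theorem on superfinite classes. The proof of Theorem 5 constructs a sequence of relations recursively, adjoins their limit, and invokes the characterization of identifiability by Kapur (1992). Both rely on a theorem translating interpreted learning into Gold's paradigm. In related work, Charikar et al. (2026a,b) make classes identifiable by annotating their strings. Synergy asks in addition that the annotation be unlearnable by itself.

In this paper each construction is replaced by a single formula. Neither class has exceptional members, and neither learner needs a convergence argument: one adds two numbers, and the other is constant. The only tool is the diagonal argument of Gold (1967), which we give in full.

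Three other ingredients have precedents. Letting the data name their own grammar is the idea behind self-describing classes (Blum and Blum 1975). Splitting a number into summands is a folklore form of secret sharing (cf. Shamir 1979). Initial segments of the rationals appear as a language class in Jain et al. (2000). Our contribution is the choice of witnesses.

## 1 Mathematical Preliminaries

We write $\mathbb{Q}_+$ for the set of strictly positive rationals, and $\subsetneq$ for proper inclusion. For functions $f$ and $g$ with a common domain, $\langle f,g\rangle$ is the function $t\mapsto(f(t),g(t))$.

A *text* for a countable set $L$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs. The symbol $\#$ marks a pause. Every finite sequence over $L\cup\{\#\}$ can be extended to a text for $L$.

## 2 Interpreted Grammars

### 2.1 Definitions

The setting is that of Case et al. (2014). There are countably infinite sets $\mathscr{G}$ of *grammars* and $\mathscr{T}$ of *tectostructures*, and each grammar $G$ generates a set $\mathscr{A}(G)\subseteq\mathscr{T}$. An information source is a function $f$ from $\mathscr{T}$ to a countably infinite set. Through $f$, the grammar $G$ has the *observable language*
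$$\mathscr{O}_f(G)=\{f(t):t\in\mathscr{A}(G)\}.$$

A *learner* maps finite sequences of observations and pauses to grammars. It *$f$-identifies* $\mathscr{G}$ if, for every $G\in\mathscr{G}$ and every text for $\mathscr{O}_f(G)$, its conjectures on the initial segments of that text are eventually equal to a fixed $H$ with $\mathscr{O}_f(H)=\mathscr{O}_f(G)$. If some learner does so, $\mathscr{G}$ is *$f$-identifiable*.

The learners in §2.4 are computable. The negative results hold for all learners, computable or not, even if they may conjecture grammars outside $\mathscr{G}$.

### 2.2 Intuition

Suppose a number $r$ is presented by splitting it into two positive summands in every possible way. A learner who sees both summands adds them. A learner who sees only one collects strict lower bounds for $r$, and any finite number of these would fit a slightly smaller number equally well. Because the rationals are dense, every grammar is already a limit of smaller ones. No special limit grammar has to be added to the class, and so the learner who sees both summands has no special case to recognize.

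The opposite effect arises because a learner need only be right up to observable language. A source through which all grammars look alike is trivially learnable. The regions $xy<r$ look alike from either axis, but they differ in the plane, where their points again give only strict lower bounds for $r$.

### 2.3 Relations to Gold Learning

The following lemma and its proof are essentially due to Gold (1967); see also Angluin (1980).

**Lemma 1.** *Suppose that $L_0\subsetneq L_1\subsetneq\cdots$ and their union $L$ are all observable languages, through $f$, of grammars in $\mathscr{G}$. Then $\mathscr{G}$ is not $f$-identifiable.*

*Proof.* Suppose that $M$ $f$-identifies $\mathscr{G}$, and list $L$ as $p_0,p_1,\ldots$. We write a sequence over $L\cup\{\#\}$ in stages. At stage $n$, append $p_n$. The finitely many elements of $L$ written so far lie in some $L_k$, so the sequence extends to a text for $L_k$. Follow that text until $M$ conjectures a grammar for $L_k$, as it must, and end the stage.

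The resulting sequence contains every $p_n$, so it is a text for $L$. But $M$ conjectures a proper subset of $L$ at the end of every stage, a contradiction. □

### 2.4 The Landscape of Learning

In both theorems, grammars are numbers, tectostructures are pairs, and the sources are the two coordinates:
$$\mathscr{G}=\mathbb{Q}_+,\qquad \mathscr{T}=\mathbb{Q}_+\times\mathbb{Q}_+,\qquad f(x,y)=x,\qquad g(x,y)=y.$$
Thus $\mathscr{O}_{\langle f,g\rangle}(r)=\mathscr{A}(r)$, and only $\mathscr{A}$ remains to be chosen.

**Theorem 2** (Case et al. 2014, Theorem 5). *A class of grammars can be both $f$-identifiable and $g$-identifiable without being $\langle f,g\rangle$-identifiable.*

*Proof.* Let
$$\mathscr{A}(r)=\{(x,y)\in\mathscr{T}:xy<r\}.$$
Either factor can be arbitrary if the other is small enough, so $\mathscr{O}_f(r)=\mathscr{O}_g(r)=\mathbb{Q}_+$ for every $r$. A constant learner therefore succeeds on either source.

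For $r=\frac12,\frac23,\frac34,\ldots$ the sets $\mathscr{A}(r)$ increase strictly, with union $\mathscr{A}(1)$. By Lemma 1, $\mathscr{G}$ is not $\langle f,g\rangle$-identifiable. □

We now come to the main result.

**Theorem 3** (Case et al. 2014, Theorem 6). *A class of grammars can be $\langle f,g\rangle$-identifiable while being neither $f$-identifiable nor $g$-identifiable.*

*Proof.* Let
$$\mathscr{A}(r)=\{(x,y)\in\mathscr{T}:x+y=r\}.$$
The learner that always conjectures the sum of the first pair it has seen (and $1$ until it sees one) $\langle f,g\rangle$-identifies $\mathscr{G}$.

On the other hand, $\mathscr{O}_f(r)=\mathscr{O}_g(r)=\{x\in\mathbb{Q}_+:x<r\}$. For $r=\frac12,\frac23,\frac34,\ldots$ these intervals increase strictly, and their union is the interval for $r=1$. By Lemma 1, $\mathscr{G}$ is neither $f$-identifiable nor $g$-identifiable. □

The proof gives slightly more than the statement. With both sources, a single example determines the grammar, and the conjecture based on it is never revised.

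## 3 Learning from Strings

Both theorems are now proved. Their statements do not require observations to be strings, but the original witnesses use strings, and ours can too. Given any infinite language over a finite alphabet, rename the positive rationals by its words through a bijection. The proofs are unchanged.

In the original witness for synergy, moreover, each source yields only finite languages and $\Sigma^*$, for a finite non-empty alphabet $\Sigma$. Addition achieves this as well, at the price of one limit grammar. List $\Sigma^*$ without repetition as $w_0,w_1,\ldots$, take as grammars the odd positive integers $n$ together with $\infty$, and put
$$\mathscr{A}(n)=\{(w_i,w_j):i+j=n\},\qquad \mathscr{A}(\infty)=\{(w_i,w_i):i\ge 0\}.$$
One pair $(w_i,w_j)$ again determines the grammar, which is $i+j$ if that number is odd and $\infty$ otherwise. Either coordinate alone yields the sets $\{w_0,\ldots,w_n\}$ and their union $\Sigma^*$, so Lemma 1 applies.

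## Conclusion

Both gains and losses from combining sources come down to the fact that a rational number cannot be identified from its strict lower bounds. In Theorem 2, each source says nothing about the number, and the two together give lower bounds. In Theorem 3, each source gives lower bounds, and the two together give the number.

The same proof handles any number $k\ge2$ of sources. With $x_1+\cdots+x_k=r$, one complete observation determines $r$. Any non-empty proper subset of the coordinates shows exactly the positive tuples with sum below $r$, and is therefore insufficient by Lemma 1.

These witnesses, like the original ones, are artificial. They do not address the question, raised by Case et al. (2014), of how the sources available to children are actually coordinated.
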